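# Identifiability of Hidden Layers in Regularized Sequentially Composed Optimal Transports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential composition of optimal transports has the same optimal value as a single optimal transport whose cost is the min-plus product of the given costs. The intermediate layers leave no other trace in the value. Watanabe and Isobe introduced an entropic regularization of such compositions, together with a Sinkhorn algorithm that solves it.

We ask how much of the intermediate layers the regularized value retains, and prove three results. (i) For all compositions of invertible Gibbs kernels, the value as a function of the two end marginals determines the number of layers and every cost matrix, up to the obvious symmetries. (ii) For arbitrary widths, a generic composition with $d$ parameters is determined by $d+1$ values among compositions with at most $d$ parameters, even if each end space has only two points. (iii) In the worst case, shorter compositions cannot approximate the value, whatever their widths. The main tool is the Sinkhorn iteration run with complex scaling vectors.

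## 1. Introduction

Entropic regularization turns optimal transport (OT) into a matrix scaling problem, which the Sinkhorn algorithm solves by matrix-vector products (Cuturi, 2013). It also changes what a solution reveals about the cost. A regularized plan uses every route, and this is one reason for its role in inverse OT, where the cost is the unknown.

Watanabe and Isobe (2024b) extended the regularization and the algorithm to *sequentially composed OT (SeqOT)*, a model of hierarchical planning. With one intermediate layer, their problem has the value

$$
V(a,b)=\min\Big\{\sum_{i=1}^{2}\langle C^{(i)},P^{(i)}\rangle-\epsilon H(P^{(i)})\ \Big|\ P^{(1)}\mathbf 1=a,\ \ P^{(1)\top}\mathbf 1=P^{(2)}\mathbf 1,\ \ P^{(2)\top}\mathbf 1=b\Big\}.
$$

Two closely related problems collapse to a single OT. For $\epsilon=0$, the value depends only on the min-plus product of the costs (Watanabe and Isobe, 2024a). If one regularizes by the entropy of the whole path, it depends only on the ordinary product of the Gibbs kernels (Haasler et al., 2021).

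It is natural to ask which product governs the regularized SeqOT. In other words, *when do two compositions have the same value for all $a$ and $b$?* We show that, under mild conditions, this happens only when they are the same composition.

**Contributions.** There are three. We call a tuple of composable Gibbs kernels a *chain*. Two chains are *isomorphic* if they differ only by relabeling intermediate states and moving a toll from the exits of such a state to its entrances.

1. We prove identifiability under explicit rank conditions, with no genericity assumption.

   **Achievement 1 (Special case of Thm. 12).** *Two chains of invertible $m\times m$ Gibbs kernels, $m\ge2$, of any two lengths, have the same value function if and only if they are isomorphic.*

   With one intermediate layer no rank condition is needed, only the absence of proportional states (Thm. 11). The key step is a two-sided estimate that locates the singularities of the dual value on a slit complex plane.

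2. We treat arbitrary widths, for which the end spaces may be far smaller than the intermediate layers.

   **Achievement 2 (Informal version of Thm. 16 and Cor. 17).** *A generic chain with $d$ parameters is determined by its values at $d+1$ random pairs $(a,b)$, among all chains with at most $d$ parameters. Its length and widths need not be known.*

   At least $d$ values are necessary.

3. We rule out an approximate collapse.

   **Achievement 3 (Simplified version of Thm. 18).** *There is a chain of length $M$ and width $O(m)$ such that every single entropic OT, with any cost and any regularization parameter, misses its value by $\Omega(\epsilon M\log m)$ for some marginals.*

   This is the order of the entire regularization term.

**Organization of this paper.** §2 sets up the problem and the iteration. The three contributions occupy §3, §4 and §5. Earlier work is discussed in §6, and §7 concludes. Proofs that are sketched or omitted in the text are given in full in the appendices.

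**Notation.** The positive reals are denoted by $\mathbb R_+$, and $[M,N]=\{M,\dots,N\}$, $[M]=[1,M]$. Quotients, powers and logarithms of vectors are componentwise, and $\odot$ is the componentwise product. For a positive matrix or vector $A$, the set $\operatorname{Dir}(A)$ consists of its columns, each rescaled to have sum one. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 2. Problem Formulation and the Clamped Sinkhorn Iteration

Fix $\epsilon>0$.

**Definition 1.** A *chain* of length $M\ge1$ and *shape* $\mathbf m=(m_1,\dots,m_{M+1})$ is a tuple $\mathbf K=(K^{(i)})_{i\in[M]}$ with $K^{(i)}\in\mathbb R_+^{m_i\times m_{i+1}}$. Its costs are $C^{(i)}=-\epsilon\log K^{(i)}$. Layer $i$ has *width* $m_i$, and layers $2,\dots,M$ are *hidden*. Following Watanabe and Isobe (2024b), its *value* at probability vectors $a,b$ is

$$
V_{\mathbf K}(a,b)=\min\ \sum_{i=1}^M\langle C^{(i)},P^{(i)}\rangle-\epsilon H(P^{(i)}),\qquad H(P)=-\sum_{j,k}P_{jk}(\log P_{jk}-1).
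$$

The minimum is over nonnegative matrices with $P^{(1)}\mathbf 1=a$, $P^{(M)\top}\mathbf 1=b$, and $P^{(i)\top}\mathbf 1=P^{(i+1)}\mathbf 1$ for $i\in[M-1]$.

Chains that we compare always have the same first and last widths. Their lengths and hidden widths may differ.

**Definition 2.** Chains of the same shape are *isomorphic*, written $\mathbf K\cong\mathbf K'$, if $K'^{(i)}=D_i^{-1}K^{(i)}D_{i+1}$ for all $i$. Here $D_1$ and $D_{M+1}$ are identity matrices, and every other $D_i$ is a permutation matrix times a positive diagonal matrix.

Two states of a hidden layer $i$ are *twins* if their columns in $K^{(i-1)}$ are proportional or their rows in $K^{(i)}$ are proportional. A chain is *reduced* if it has no twins and all its widths are at least two.

**Remark 3.** Isomorphic chains have the same value, because the mass entering a hidden state equals the mass leaving it. Some restriction on twins is unavoidable. Split a hidden state into two copies and halve all adjacent kernel entries. By convexity it is optimal to use the copies equally. The extra cost then cancels the extra entropy, so the value is unchanged.

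We work with the convex conjugate of the value.

**Definition 4.** The *response* of $\mathbf K$ at positive vectors $u,v$ is

$$
R_{\mathbf K}(u,v)=\sup_{a,b}\ \langle a,\log u\rangle+\langle b,\log v\rangle-V_{\mathbf K}(a,b)/\epsilon .
$$

Put $x^{(1)}=u$ and $x^{(M+1)}=1/v$. For positive hidden vectors $x^{(2)},\dots,x^{(M)}$, let $S_i(x)=\langle x^{(i)},K^{(i)}(1/x^{(i+1)})\rangle$. The *balance equations* are

$$
(x^{(i)})^2\odot K^{(i)}(1/x^{(i+1)})=K^{(i-1)\top}x^{(i-1)},\qquad i\in[2,M]. \tag{1}
$$

The *clamped Sinkhorn iteration* keeps both end vectors fixed, starts the hidden vectors at $\mathbf 1$, and sets

$$
x^{(n+1,i)}=\frac{\sqrt{K^{(i-1)\top}x^{(n,i-1)}}}{\sqrt{K^{(i)}(1/x^{(n,i+1)})}},\qquad i\in[2,M]. \tag{2}
$$

This is the iteration of Watanabe and Isobe without its two marginal updates.

**Lemma 5.** *For every chain and all positive $u,v$, the following hold.*

1. *The equations (1) have a unique positive solution $\hat x$. It is real-analytic and semialgebraic in $(\mathbf K,u,v)$, and all $S_i(\hat x)$ have a common value $S$.*
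2. *The supremum defining $R_{\mathbf K}$ is attained at positive $a,b$, and*
$$
R_{\mathbf K}=M+\min_x\sum_{i=1}^M\log S_i(x)=M+M\log S, \tag{3}
$$
$$
\nabla_uR_{\mathbf K}=\frac{K^{(1)}(1/\hat x^{(2)})}{S},\qquad \frac{\partial R_{\mathbf K}}{\partial K^{(i)}_{jk}}=\frac{\hat x^{(i)}_j}{S\,\hat x^{(i+1)}_k}. \tag{4}
$$
3. *The iteration (2) converges to $\hat x$.*

See §A for the proof. Equal values on positive marginals give equal responses, and our identifiability proofs use only the latter. *Reversing* a chain, that is, transposing its kernels and reversing their order, exchanges $u$ and $v$.

**Remark 6.** If $m_1\ge2$, the value also determines $\epsilon$, so nothing is lost by fixing it. Indeed, the conjugate of $V_{\mathbf K}$ is $\epsilon R_{\mathbf K}(e^{f/\epsilon},e^{g/\epsilon})$. By (4), its derivative in $f_1$ is $u_1w_1/\langle u,w\rangle$, where $u=e^{f/\epsilon}$ and $w=K^{(1)}(1/\hat x^{(2)})$. Ratios of entries of $w$ are bounded in terms of $K^{(1)}$ alone. The derivative is therefore $\asymp e^{f_1/\epsilon}$ as $f_1\to-\infty$.

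## 3. Identifiability

We first recover one layer, and then show how to remove it. Put

$$
\mathcal D_{\mathbf K}(v)=\operatorname{Dir}(K^{(1)})\ \text{ if } M\ge2,\qquad \mathcal D_{\mathbf K}(v)=\operatorname{Dir}(K^{(1)}v)\ \text{ if } M=1 .
$$

The key lemma holds for every chain.

**Lemma 7.** *Fix positive vectors $p,v$, and let $\mathcal T=\{\langle p,\kappa\rangle:\kappa\in\mathcal D_{\mathbf K}(v)\}$. The function $\varphi(t)=\frac{d}{dt}R_{\mathbf K}(p+t\mathbf 1,v)$, $t>0$, extends holomorphically to $\Omega=\mathbb C\setminus(-\infty,0]$. Uniformly in $t\in\Omega$,*

$$
|\varphi(t)|\asymp\Big(\min_{\tau\in\mathcal T}|t+\tau|\cdot\max_{\tau\in\mathcal T}|t+\tau|\Big)^{-1/2}.
$$

**Proof Sketch.** Run (2) with complex $t$. The square roots average arguments, so every hidden vector stays in a sector of opening at most $\pi-\pi/M$. Sums inside such a sector have no substantial cancellation. Only the sums $K^{(1)\top}(p+t\mathbf 1)$ can degenerate. See §B.1 for the details.

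**Proposition 8.** *If $R_{\mathbf K}(\cdot,v)=R_{\mathbf K'}(\cdot,v)$ for some $v$, then $\mathcal D_{\mathbf K}(v)=\mathcal D_{\mathbf K'}(v)$.*

**Proof.** Choose a positive $p$ such that $\langle p,\cdot\rangle$ is injective on the union of the two finite sets. By Lem. 7, $-\mathcal T$ is the set of negative numbers near which $\varphi$ is unbounded. Hence both chains give the same $\mathcal T$. ∎

This already excludes a collapse to one layer.

**Corollary 9.** *If $M\ge2$ and $K^{(1)}$ has rank at least two, then no chain of length one has the value function $V_{\mathbf K}$.*

For $M\ge2$, write $\mathbf K=(A,\mathbf T)$, where $A=K^{(1)}$ and the *tail* $\mathbf T$ consists of the remaining kernels. For a positive vector $\ell$, the chain $(\ell^\top,\mathbf T)$ has a single source state. Define $G_{\mathbf T}(\ell,v)=R_{(\ell^\top,\mathbf T)}(1,v)$. By (3),

$$
R_{(A,\mathbf T)}(u,v)=G_{\mathbf T}(A^\top u,v). \tag{5}
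$$

**Lemma 10.** *If $G_{\mathbf T}(\ell,\cdot)=G_{\mathbf T'}(\ell,\cdot)$ for all $\ell$ in a nonempty open set, then $R_{\mathbf T}=R_{\mathbf T'}$.*

The proof inverts a Legendre transform; see §B.2.

### 3.1. The Case of $M=2$

For one hidden layer, (1) can be solved explicitly, which gives

$$
R_{(A,B)}(u,v)=2+2\log\sum_k\sqrt{(A^\top u)_k\,(Bv)_k}. \tag{6}
$$

**Theorem 11 (identifiability).** *Let $\mathbf K$ be a reduced chain of length two and $\mathbf K'$ a reduced chain of any length. If $V_{\mathbf K}=V_{\mathbf K'}$, then $\mathbf K\cong\mathbf K'$.*

**Proof Sketch.** Prop. 8 identifies the first kernels. Continuing (5) until one coordinate of $A^\top u$ vanishes deletes one state of layer two from both chains. This removes a row of the last kernel of $\mathbf K$, but leaves the last kernel of a longer chain intact. Hence $\mathbf K'$ has length two, and (6) finishes the proof. See §B.3 for the details.

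### 3.2. The Case of $M\ge2$

Call a chain of length $M\ge2$ *peelable* if, for some $q\in[M-1]$, the kernel $K^{(i)}$ has linearly independent columns for all $i<q$ and linearly independent rows for all $i>q+1$. The kernels $K^{(q)}$ and $K^{(q+1)}$ are unrestricted, so the layer between them may be arbitrarily wide.

**Theorem 12 (identifiability).** *Let $\mathbf K$ be reduced and peelable, and let $\mathbf K'$ be a reduced chain of any length and any widths. If $V_{\mathbf K}=V_{\mathbf K'}$, then $\mathbf K\cong\mathbf K'$.*

**Proof.** We show by induction on $M$ that equal responses suffice. The case $M=2$ is proved in §B.3. Let $M\ge3$. After reversing both chains if necessary, we have $q\ge2$, so $\mathbf K=(A,\mathbf T)$ where $A$ has independent columns.

By Prop. 8, $\mathbf K'$ has length at least two and $\operatorname{Dir}(K'^{(1)})=\operatorname{Dir}(A)$. Since $\mathbf K'$ has no twins, it is isomorphic to a chain $(A,\mathbf T')$. The set $A^\top\mathbb R_+^{m_1}$ is open, so (5) and Lem. 10 give $R_{\mathbf T}=R_{\mathbf T'}$. Both tails are reduced and $\mathbf T$ is peelable. Hence $\mathbf T\cong\mathbf T'$, and so $\mathbf K\cong\mathbf K'$. ∎

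**Corollary 13.** *Let $m\ge2$. Two chains of invertible $m\times m$ kernels have the same value function if and only if they are isomorphic.*

**Proof.** If either chain has length at least two, apply Thm. 12. Otherwise use $R_{\mathbf K}=1+\log\langle u,K^{(1)}v\rangle$. ∎

For example, Gaussian kernels on $m$ distinct points of a Euclidean space are positive definite. Cor. 13 thus covers quadratic costs on a common finite set, for every $\epsilon$.

## 4. Identifiability for Arbitrary Widths

If $m_1<m_2$, then (5) shows $G_{\mathbf T}$ only on a proper subspace, and Lem. 10 does not apply. We overcome this by moving the subspace.

**Definition 14.** The *size* of a shape, or of a chain of that shape, is

$$
d(\mathbf m)=\sum_{i=1}^Mm_im_{i+1}-\sum_{i=2}^Mm_i .
$$

A chain is *normalized* if every kernel except the last has column sums one. The normalized chains of shape $\mathbf m$ form a convex open subset $\Theta_{\mathbf m}$ of an affine space of dimension $d(\mathbf m)$.

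A pair $(\ell,\mathbf T)\in\mathbb R_+^{n_1}\times\Theta_{\mathbf n}$ is *rigid* if zero is the only tangent vector $\dot{\mathbf T}$ to $\Theta_{\mathbf n}$ for which $D_{\mathbf T}G_{\mathbf T}(\ell,v)[\dot{\mathbf T}]=0$ for all $v$.

Rescaling the hidden layers from left to right maps every chain smoothly to an isomorphic normalized one. Two normalized chains are isomorphic only if they differ by permutations. The size is therefore the number of free parameters.

**Lemma 15.** *If all widths of $\mathbf n$ are at least two, the rigid pairs form an open dense set.*

**Proof Sketch.** Add hidden states one at a time, each with very small adjacent kernel entries. In the limit, the scaling of the new state is a square root outside the field generated by the old scalings. This produces exactly the required number of new independent derivatives. See §C.1 for the details.

**Theorem 16 (generic identifiability).** *Let all widths of $\mathbf m$ be at least two. There is a nonzero polynomial $F$ in the kernel entries, with coefficients in $\mathbb Q(e)$, that has the following property. If $\mathbf K$ has shape $\mathbf m$ and $F(\mathbf K)\ne0$, then every chain $\mathbf K'$ with widths at least two, size at most $d(\mathbf m)$, and $V_{\mathbf K'}=V_{\mathbf K}$ is isomorphic to $\mathbf K$.*

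**Proof Sketch.** Otherwise the chains $(A,\mathbf T)$ in some open set have competitors that depend smoothly on them. Prop. 8 and a dimension count give these the form $(A,\psi(A,\mathbf T))$. Differentiating in two entries of the same column of $A$ and using rigidity shows that $\psi$ does not depend on $A$. As $A$ varies, the subspaces in (5) sweep out an open set, so Lem. 10 applies after all. See §C.2 for the details.

The condition $F(\mathbf K)\ne0$ holds, for instance, when the numbers $C^{(i)}_{jk}/\epsilon$ are square roots of distinct primes. In that case $e$ and the kernel entries are algebraically independent by the Lindemann–Weierstrass theorem.

**Finitely Many Values.** It is not necessary to know the whole value function.

**Corollary 17.** *Let $\mathbf K$ be as in Thm. 16 and put $d=d(\mathbf m)$. Draw $d+1$ pairs $(a,b)$ independently from a density on the product of the two simplices. Almost surely, every chain with widths at least two and size at most $d$ that has the same values as $\mathbf K$ at these pairs is isomorphic to $\mathbf K$. For any $d-1$ fixed positive pairs, this conclusion fails for almost every $\mathbf K\in\Theta_{\mathbf m}$.*

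The proof, in §C.3, follows a dimension count of Sontag (2002).

## 5. Approximation by Shorter Chains

The preceding results concern exact equality. The next one is quantitative, and it allows the competing chain to have twins.

**Theorem 18.** *Let $M,m\ge2$. There is a chain $\mathbf K$ of length $M$ and shape $(2m,m,\dots,m)$ such that every chain $\mathbf K'$ of length $M'<M$, with any hidden widths and any regularization parameter $\epsilon'>0$, satisfies*

$$
\sup_{a,b}|V_{\mathbf K}(a,b)-V_{\mathbf K'}(a,b)|\ \ge\ \frac{M-M'}{4(M'+1)}\,\epsilon\log m .
$$

**Proof Sketch.** The chain forgets the identity of $m$ source states after one step, which forces $\epsilon'$ to be at most about $\epsilon$. It keeps the other $m$ source states apart for all $M$ steps, which forces $\epsilon'M'$ to be at least about $\epsilon M$. See §D for the details.

## 6. Related works

**Compositions of OTs:** Watanabe and Isobe (2024a) reduce unregularized string diagrams of OTs to a single OT. Their second paper (2024b) studies the convergence and complexity of the regularized problem. Haasler et al. (2021) compare pairwise regularization with path regularization, and the two differ by the entropies of the intermediate marginals. Our results show that this difference suffices to make the hidden layers identifiable. For $M=2$, the geometric mean behind (6) is the barycenter update of Benamou et al. (2015).

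**Inverse OT:** Recovering a cost from transport data was studied by Stuart and Wolfram (2020), among others. González-Sanz, Groppe and Munk (2023, 2024) give identifiability criteria, including criteria that use optimal values only. Dong et al. (2026) and Peyré, Poon and Tron (2026) give recent identifiability results. These works concern one cost between two observed spaces. We know of no result in this literature that recovers costs between unobserved layers, or the number of such layers.

**Networks with hidden nodes:** The equations (1) are Kirchhoff's law for a network whose edges all obey one exponential current law. Removing layers is a standard method for circular planar networks, both linear (Curtis, Ingerman and Morrow, 1998) and nonlinear (Johnson, 2012). Those theorems need a known planar graph and bijective, zero-preserving edge laws, none of which we have. Van der Schaft, Besselink and Huijzer (2024) study when the hidden nodes of a nonlinear network can be eliminated.

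**Proof techniques:** Reading a network from the singularities of its analytic continuation is the idea of Fefferman (1994); see also Vlačić and Bölcskei (2021). Their networks are feedforward, whereas (1) couples each layer to both neighbors. Iterating holomorphic self-maps is familiar from quadratic vector equations (Ajanki, Erdős and Krüger, 2019). Differentiating a family of competing representations is a standard step in tensor identifiability (Chiantini and Ottaviani, 2012).

## 7. Conclusion

The regularized SeqOT does not collapse to a single OT. Its value determines the whole chain for all reduced peelable chains, and for generic chains of any widths among competitors of no larger size.

We have not decided whether *every* reduced chain is identifiable among reduced chains. Our identifiability proofs also give neither an efficient reconstruction algorithm nor stability bounds. These questions, and the extension to parallel composition, remain open.

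## Appendix A. Proof of Lem. 5

**Item 1.** In the hidden variables $f=\log x$, consider

$$
\sum_iS_i=\sum_{i,j,k}K^{(i)}_{jk}\exp\big(f^{(i)}_j-f^{(i+1)}_k\big).
$$

Its Hessian in a direction $h$ is a positive combination of the squares $(h^{(i)}_j-h^{(i+1)}_k)^2$, where $h$ vanishes on both end layers. So the Hessian is positive definite. On a sublevel set, all differences $f^{(i)}_j-f^{(i+1)}_k$ are bounded above. The first layer then bounds $f$ from below, and the last layer bounds it from above.

There is thus exactly one critical point, and it is nondegenerate. The critical equations are (1). The solution is analytic by the implicit function theorem, and its graph is semialgebraic. Dividing (1) by $x^{(i)}$ and summing the coordinates gives $S_i=S_{i-1}$.

**Item 2.** Let $(P^{(i)})$ be feasible for $(a,b)$ with objective value $J$, and let $x$ be positive. Each plan has mass one. The marginal constraints make the terms in $\log x$ telescope, so Jensen's inequality gives

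$$
\langle a,\log u\rangle+\langle b,\log v\rangle-\frac J\epsilon
=M+\sum_{i,j,k}P^{(i)}_{jk}\log\frac{K^{(i)}_{jk}x^{(i)}_j/x^{(i+1)}_k}{P^{(i)}_{jk}}
\le M+\sum_i\log S_i(x).
$$

Equality holds for $x=\hat x$ and $P^{(i)}_{jk}=K^{(i)}_{jk}\hat x^{(i)}_j/(S\hat x^{(i+1)}_k)$. By (1), these plans are feasible for their own positive end marginals. This proves (3) and the attainment claim. Since $\hat x$ is a critical point of $\sum_i\log S_i$, differentiating (3) gives (4).

**Item 3.** Assume $M\ge2$, and let $e_{n,i}=\|\log x^{(n,i)}-\log\hat x^{(i)}\|_\infty$. Multiplication by a positive matrix does not increase this distance. Hence $e_{n+1,i}\le\frac12(e_{n,i-1}+e_{n,i+1})$, with $e_{n,1}=e_{n,M+1}=0$. By induction on $n$, there is a constant $c$ with

$$
e_{n,i}\le c\,\sin\big(\pi(i-1)/M\big)\cos^n(\pi/M). \qquad ∎
$$

## Appendix B. Proofs in §3

### B.1. Proof of Lem. 7

If $M=1$, then $\mathcal T=\{\tau\}$ and $\varphi(t)=1/(t+\tau)$. Let $M\ge2$, and put $\ell=K^{(1)\top}(p+t\mathbf 1)$. Then $\ell_k=c_k(t+\tau_k)$, where $c_k$ is the $k$th column sum of $K^{(1)}$ and the numbers $\tau_k$ run through $\mathcal T$.

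**Continuation.** For $t\in\Omega$, let $\Sigma_i$ be the set of nonzero complex numbers whose argument lies between $0$ and $\frac{M+1-i}{M}\arg t$, inclusive. Since $|\arg t|<\pi$, both $\Sigma_i$ and $1/\Sigma_i$ are closed under positive linear combinations. The entries of $p+t\mathbf 1$ lie in $\Sigma_1$, and those of $1/v$ lie in $\Sigma_{M+1}$.

Run (2) with $u=p+t\mathbf 1$ and principal square roots. Suppose that the entries of $x^{(n,i)}$ lie in $\Sigma_i$ for every $i$, as they do for $n=0$. The upper radicand in (2) then lies in $\Sigma_{i-1}$, and the reciprocal of the lower radicand lies in $\Sigma_{i+1}$. Averaging their arguments shows that the entries of $x^{(n+1,i)}$ lie in $\Sigma_i$.

Every entry of every iterate is therefore a holomorphic map $\Omega\to\Omega$. Compose these maps with a conformal map from $\Omega$ onto the unit disc. They converge for $t>0$ by Lem. 5, and hence locally uniformly on $\Omega$ by Vitali's theorem. By the maximum principle, the limits take values in the open disc.

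Thus $\hat x$ extends holomorphically to $\Omega$, satisfies (1), and has the entries of layer $i$ in $\Sigma_i$. By (4), the required extension is

$$
\varphi(t)=\frac1S\sum_k\frac{c_k}{\hat x^{(2)}_k},\qquad S=\sum_j\hat x^{(M)}_j(K^{(M)}v)_j\in\Sigma_M. \tag{7}
$$

**Estimate.** For $i\ge2$, the sector $\Sigma_i$ has opening at most $\pi-\pi/M$. Projection onto its bisector gives

$$
\Big|\sum_jz_j\Big|\ge\sin\Big(\frac{\pi}{2M}\Big)\sum_j|z_j| \tag{8}
$$

whenever all $z_j$ lie in $\Sigma_i$, or all lie in $1/\Sigma_i$. The constants below do not depend on $t$. Put $N_1=\|\ell\|_\infty$, and $N_i=\|\hat x^{(i)}\|_\infty$ for $i\ge2$. By (1) and (8),

$$
|\hat x^{(2)}_k|^2\asymp|\ell_k|\min_l|\hat x^{(3)}_l|,\qquad
|\hat x^{(i)}_k|^2\asymp N_{i-1}\min_l|\hat x^{(i+1)}_l|\quad(i\in[3,M]).
$$

The last expression does not depend on $k$, and layer $M+1$ is constant. So for $i\in[3,M+1]$, every entry of $\hat x^{(i)}$ has modulus $\asymp N_i$. It follows that $N_i^2\asymp N_{i-1}N_{i+1}$ for $i\in[2,M]$. Since $N_{M+1}\asymp1$, downward induction gives $N_i\asymp N_M^{M+1-i}$. In particular, $N_3N_M^2\asymp N_1$.

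Applying (8) to both sums in (7), we obtain

$$
|\varphi(t)|^{-2}\asymp N_M^2\min_k|\hat x^{(2)}_k|^2\asymp N_M^2N_3\min_k|\ell_k|\asymp\max_k|\ell_k|\cdot\min_k|\ell_k|. \qquad ∎
$$

### B.2. Proof of Lem. 10

By analyticity, $G_{\mathbf T}=G_{\mathbf T'}$ for all positive $\ell$. It therefore suffices to prove

$$
R_{\mathbf T}(x,v)=\max_{\ell>0}\ \big\{G_{\mathbf T}(\ell,v)-1-\log\langle\ell,1/x\rangle\big\}. \tag{9}
$$

By (3),

$$
G_{\mathbf T}(\ell,v)=1+\min_{x>0}\big\{\log\langle\ell,1/x\rangle+R_{\mathbf T}(x,v)\big\},
$$

which gives "$\ge$" in (9). Conversely, fix $x$. Let $\hat x$ solve the balance equations of $\mathbf T$ at $(x,v)$, and put $\ell=x^2\odot T^{(1)}(1/\hat x^{(2)})$. Then $(1,\hat x)$ solves the balance equations of $(\ell^\top,\mathbf T)$. For this $\ell$ the minimum above is attained at $x$, which gives equality in (9). ∎

### B.3. Proof of Thm. 11

We assume only that $R_{\mathbf K}=R_{\mathbf K'}$. Write $\mathbf K=(A,B)$, with hidden width $n\ge2$. By Prop. 8, $\mathbf K'$ has length $M'\ge2$. Since it has no twins, we may assume $\mathbf K'=(A,\mathbf T')$. By Prop. 8 for the reversed chains, the last kernel of $\mathbf K'$ has exactly $n$ row directions.

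**The lengths agree.** Choose a positive $p$ such that the numbers $\tau_k$ of §B.1 are distinct, and label the states so that $\tau_1$ is the smallest. The vector $\ell(t)=A^\top(p+t\mathbf 1)$ is positive for $t>-\tau_1$. By (5) and analyticity, $G_B(\ell(t),v)=G_{\mathbf T'}(\ell(t),v)$ on this whole interval.

As $t\downarrow-\tau_1$, the vector $\ell(t)$ decreases to a vector $\ell^0$ whose only zero coordinate is the first. A decreasing limit commutes with the infimum in (3). With $\ell^0$ in place of $\ell(t)$, the variable $x^{(2)}_1$ occurs only in $S_2$, which is increasing in it. The infimum is therefore obtained by letting $x^{(2)}_1\downarrow0$.

Let $\mathbf L$ and $\mathbf L'$ arise from $(\ell^{0\top},B)$ and $(\ell^{0\top},\mathbf T')$ by deleting the first state of layer two. These are chains of length at least two, and we have shown that $R_{\mathbf L}(1,\cdot)=R_{\mathbf L'}(1,\cdot)$. By Prop. 8 for the reversed chains, their last kernels have the same row directions. For $\mathbf L$ there are $n-1$ of them. If $M'\ge3$, the last kernel of $\mathbf L'$ is that of $\mathbf K'$, which has $n$. Hence $M'=2$.

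**The kernels agree.** Now $\mathbf K'=(A,B')$. By (6),

$$
\sum_k\sqrt{c_k}\,\Big(\sqrt{(Bv)_k}-\sqrt{(B'v)_k}\Big)\sqrt{t+\tau_k}=0\qquad(t>0).
$$

The functions $\sqrt{t+\tau_k}$ are linearly independent, because only the $k$th has a derivative that is unbounded near $-\tau_k$ in $\Omega$. Hence $Bv=B'v$ for all positive $v$, and so $B=B'$. ∎

## Appendix C. Proofs in §4

### C.1. Proof of Lem. 15

Rigidity means that $d(\mathbf n)$ partial derivatives of $G$ are linearly independent functions of $v$. This holds exactly when their determinant at some $d(\mathbf n)$ points is nonzero. Each such determinant is analytic on the connected set $\mathbb R_+^{n_1}\times\Theta_{\mathbf n}$. So rigidity is an open condition, and it is dense as soon as one rigid pair exists.

Consider chains with a single source state and last width $r$, where $r$ is the last width of $\mathbf n$. Put $u=1$ and $v=(t,t^2,\dots,t^r)$, so that $\hat x$ is a function of $t>0$. We construct a chain $\mathbf L$ of shape $(1,\mathbf n)$ with two properties:

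- **(a)** In each layer $i$, the functions $1/\hat x^{(i)}_k$ are linearly independent.
- **(b)** The ratios $\hat x^{(i)}_j/\hat x^{(i+1)}_k$, over all $i,j,k$, span a space whose dimension is at least the size of the chain.

**Such a chain suffices.** Its size is $d(\mathbf n)$. Its normalization has the form $(\mathbf 1^\top,\mathbf T(\mathbf L))$, and $R_{\mathbf L}(1,v)=G_{\mathbf T(\mathbf L)}(\mathbf 1,v)$. By (4) and the chain rule, each ratio divided by $S$ is a linear combination of the $d(\mathbf n)$ partial derivatives of $G$. By (b), these derivatives are independent. So $(\mathbf 1,\mathbf T(\mathbf L))$ is rigid.

**Order of the construction.** Start with any chain of the required length and shape $(1,\dots,1,r)$. Its size is $r$, and (a) and (b) hold because the powers of $t$ are independent. Then bring the hidden layers to their final widths from right to left, one state at a time. Each step adds a state to a layer $i$ such that layer $i-1$ has width one and layer $i+1$ has width $w\ge2$. The size grows by $w$.

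**Choice of the new weights.** The present entries of $\hat x$ are analytic and semialgebraic in $t$, hence algebraic. Their germs at $t=1$ generate a finite extension $\mathcal F$ of $\mathbb C(t)$. It is the field of meromorphic functions on a compact Riemann surface. Let $z$ be the single entry of $\hat x^{(i-1)}$, and put

$$
B_0=\sum_{k=1}^w\frac1{\hat x^{(i+1)}_k},\qquad h=\frac{1}{\hat x^{(i+1)}_1B_0}.
$$

By (a), $h$ is not constant, so it takes every value on the surface. Choose $s>0$ such that $-1/s$ is a regular value of $h$ and is not its value at a zero or pole of $z/B_0$. This excludes only finitely many $s$. Put

$$
\beta=(1+s,1,\dots,1),\qquad B=\langle\beta,1/\hat x^{(i+1)}\rangle=B_0(1+sh).
$$

Then $z/B$ has a simple pole, so it is not a square in $\mathcal F$. Hence $y=\sqrt{z/B}$ does not lie in $\mathcal F$, and $\mathcal F\cap y\mathcal F=\{0\}$.

It follows that $1/y$ is independent of the old reciprocals in layer $i$. The $w$ functions $y/\hat x^{(i+1)}_k$ are independent by (a), and their span meets the span of the old ratios only in zero. Thus the family $(\hat x,y)$ satisfies (a) and (b) for the enlarged shape.

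**Realization by a chain.** Give the new state the incoming kernel entry $\eta>0$ and the outgoing entries $\eta\beta$. After division by $\eta$, its balance equation is $y^2\langle\beta,1/x^{(i+1)}\rangle=x^{(i-1)}$. The other balance equations are the old ones plus terms with a factor $\eta$.

At $\eta=0$, this system has the solution $(\hat x,y)$. Its Jacobian there is block triangular, with invertible diagonal blocks by §A. By the implicit function theorem and the uniqueness in Lem. 5, the solution of (1) for the enlarged chain tends to $(\hat x,y)$ for each $t$ as $\eta\downarrow0$. Properties (a) and (b) are witnessed by determinants at finitely many values of $t$. They therefore hold for small $\eta>0$. ∎

### C.2. Proof of Thm. 16

We use three standard facts (van den Dries, 1998).

- A set defined by a first-order formula over the ordered field $\mathbb R$, with parameters in a subfield, has a quantifier-free description with coefficients in that subfield.
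- A finite union of semialgebraic sets with empty interior has empty interior.
- A semialgebraic relation with nonempty fibers over an open set has a semialgebraic selection, and this selection is $C^1$ on a dense open subset.

A *competitor* of $\mathbf K$ is a chain $\mathbf K'\not\cong\mathbf K$ with widths at least two, size at most that of $\mathbf K$, and $R_{\mathbf K'}=R_{\mathbf K}$. Let $\mathcal B_{\mathbf m}$ be the set of chains of shape $\mathbf m$ that have a competitor.

Since $d(\mathbf m)=m_1m_2+\sum_{i=2}^Mm_i(m_{i+1}-1)$, competitors have only finitely many shapes. By (3), equality of responses means that $(eS)^M=(eS')^{M'}$ for all $u,v$. Hence $\mathcal B_{\mathbf m}$ is semialgebraic over $\mathbb Q(e)$. Let $F$ be the product of the nonzero polynomials in a quantifier-free description of it. Any point of $\mathcal B_{\mathbf m}$ with $F\neq0$ is an interior point. So it suffices to show that $\mathcal B_{\mathbf m}$ has empty interior, which we do by induction on $M$.

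Let $M=1$, and let $K^{(1)}$ have rank at least two. Then $\mathcal D_{\mathbf K}(v)$ depends on $v$, so a competitor has length one by Prop. 8. The formula $R_{\mathbf K}=1+\log\langle u,K^{(1)}v\rangle$ excludes this.

Now let $M\ge2$ and $\mathbf n=(m_2,\dots,m_{M+1})$, and suppose that $\mathcal B_{\mathbf m}$ has an interior point.

**Step 1: a smooth family of competitors.** The set $\mathcal B_{\mathbf m}$ is invariant under isomorphisms. It therefore contains a ball $U\subset\mathbb R_+^{m_1\times m_2}\times\Theta_{\mathbf n}$ of chains $(A,\mathbf T)$. We may assume that no two columns of $A$ are proportional on $U$.

By Prop. 8, every competitor of $(A,\mathbf T)$ has length at least two and is isomorphic to a chain $(A_\sigma,\mathbf T')$. Here $\mathbf T'\in\Theta_{\mathbf n'}$ for some shape $\mathbf n'=(m_2',\dots)$, the map $\sigma:[m_2']\to[m_2]$ is onto, and column $k$ of $A_\sigma$ is column $\sigma(k)$ of $A$.

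There are finitely many pairs $(\mathbf n',\sigma)$. By the facts above, after shrinking $U$ we obtain one such pair and a $C^1$ map $\psi:U\to\Theta_{\mathbf n'}$ for which $(A_\sigma,\psi(A,\mathbf T))$ is always a competitor. In particular,

$$
G_{\mathbf T}(A^\top u,v)=G_{\psi(A,\mathbf T)}(A_\sigma^\top u,v)\qquad\text{for all }u,v. \tag{10}
$$

**Step 2: counting dimensions.** By Lem. 15, shrink $U$ so that $(A^\top\mathbf 1,\mathbf T)$ is rigid on $U$. Differentiating (10) in $\mathbf T$ at $u=\mathbf 1$ shows that $D_{\mathbf T}\psi$ is injective. Hence $d(\mathbf n')\ge d(\mathbf n)$. We also have $m_2'\ge m_2$, while the size constraint reads

$$
(m_1-1)m_2'+d(\mathbf n')\le(m_1-1)m_2+d(\mathbf n).
$$

Therefore $m_2'=m_2$ and $d(\mathbf n')=d(\mathbf n)$. After relabeling, $A_\sigma=A$. Moreover $D_{\mathbf T}\psi$ is invertible, so $(A,\mathbf T)\mapsto(A^\top\mathbf 1,\psi(A,\mathbf T))$ is a submersion and hence an open map. By Lem. 15 again, shrink $U$ to a product of balls $U_1\times U_2$ on which $(A^\top\mathbf 1,\psi(A,\mathbf T))$ is rigid.

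**Step 3: $\psi$ does not depend on $A$.** Fix $(A,\mathbf T)\in U$. Put $\mathbf T'=\psi(A,\mathbf T)$ and $\psi_{jk}=\partial\psi/\partial A_{jk}$. Differentiating (10) in $A_{jk}$ gives

$$
u_j\,\big(\partial_{\ell_k}G_{\mathbf T}-\partial_{\ell_k}G_{\mathbf T'}\big)(A^\top u,v)=D_{\mathbf T'}G_{\mathbf T'}(A^\top u,v)[\psi_{jk}].
$$

The factor multiplying $u_j$ does not depend on $j$. Since $m_1\ge2$, we can pick $j'\ne j$ and eliminate it:

$$
D_{\mathbf T'}G_{\mathbf T'}(A^\top u,v)\big[u_{j'}\psi_{jk}-u_j\psi_{j'k}\big]=0\qquad\text{for all }u,v.
$$

For $u$ near $\mathbf 1$, the pair $(A^\top u,\mathbf T')$ is rigid. Thus $u_{j'}\psi_{jk}=u_j\psi_{j'k}$ for an open set of $u$, which forces $\psi_{jk}=0$.

**Step 4: removing the first layer.** Write $\psi=\psi(\mathbf T)$. As $A$ ranges over $U_1$, the vector $A^\top\mathbf 1$ ranges over an open set. By (10) and Lem. 10, $R_{\mathbf T}=R_{\psi(\mathbf T)}$ for all $\mathbf T\in U_2$. These two tails have equal size. They are not isomorphic, since otherwise $(A,\mathbf T)\cong(A,\psi(\mathbf T))$.

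Hence $U_2\subset\mathcal B_{\mathbf n}$. The chains whose normalization lies in $U_2$ then form a nonempty open subset of $\mathcal B_{\mathbf n}$. This contradicts the induction hypothesis. ∎

### C.3. Proof of Cor. 17

Let $Y$ be the manifold of positive pairs $z=(a,b)$. For $z\in Y$, positive feasible plans exist. The optimal plans are then positive, because $P\log P$ has slope $-\infty$ at zero. The objective is analytic there with a positive definite Hessian, and the constraints are affine. By the implicit function theorem, $V_{\mathbf K}(z)$ is analytic in $(\mathbf K,z)$.

Fix one of the finitely many admissible shapes $\mathbf m'$. Put $g(\mathbf K',z)=V_{\mathbf K'}(z)-V_{\mathbf K}(z)$ on $\Theta_{\mathbf m'}\times Y$. If $\mathbf K'\not\cong\mathbf K$, then $g(\mathbf K',\cdot)$ is not identically zero, by Lem. 5 and §C.2. At each of its zeros it therefore vanishes to finite order. So at such a zero, some multi-index $\alpha$ satisfies

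$$
\partial_z^\alpha g=0,\qquad\nabla_z\partial_z^\alpha g\ne0 .
$$

For fixed $\alpha_0,\dots,\alpha_d$, impose these conditions at $z_0,\dots,z_d$, respectively. They define a submanifold of $\Theta_{\mathbf m'}\times Y^{d+1}$ of codimension $d+1$. As $d(\mathbf m')\le d$, its dimension is less than that of $Y^{d+1}$, so its projection to $Y^{d+1}$ is a null set. A countable union over shapes and multi-indices proves the first claim.

For $d-1$ fixed pairs, the values define an analytic map $\Theta_{\mathbf m}\to\mathbb R^{d-1}$. It has locally constant rank near almost every point, and its fiber through such a point has positive dimension. An isomorphism class meets $\Theta_{\mathbf m}$ in a finite set. This proves the second claim. ∎

## Appendix D. Proof of Thm. 18

Let $h$ denote Shannon entropy and $e_j$ the point mass at $j$. For $j,k\in[m]$ and all $i$, let $C^{(i)}_{jk}$ be $0$ if $j=k$ and $L$ otherwise. Let rows $m+1,\dots,2m$ of $C^{(1)}$ be copies of its first row. Put

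$$
W=V_{\mathbf K}+\epsilon M,\qquad W'=V_{\mathbf K'}+\epsilon M,\qquad \delta=\sup|W-W'|,\qquad\eta=\tfrac14\epsilon\log m .
$$

Then $W$ is the minimum of $\sum_i\langle C^{(i)},P^{(i)}\rangle-\epsilon h(P^{(i)})$.

**Choice of $L$.** The entropies are bounded independently of $L$. Hence $W(e_j,e_k)\to\infty$ as $L\to\infty$ for distinct $j,k\in[m]$. The optimal plans for $(e_j,e_j)$ have off-diagonal mass $O(1/L)$, so they tend to point masses and $W(e_j,e_j)\to0$. Choose $\Lambda>0$ with $\epsilon Mm\,e^{-\Lambda/(\epsilon M)}\le\eta$. Then fix $L$ such that $W(e_j,e_j)\ge-\eta$, and $W(e_j,e_k)\ge\Lambda$ for distinct $j,k\in[m]$.

Suppose, for a contradiction, that $\delta<\frac{M-M'}{4(M'+1)}\epsilon\log m$.

**An upper bound on $\epsilon'$.** Let $a^\circ$ be uniform on $[m+1,2m]$. Average the optimal plans of $\mathbf K'$ for the pairs $(e_j,e_1)$ with $j>m$. The first plans have disjoint supports, and $h$ is concave. Hence

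$$
W'(a^\circ,e_1)\le\frac1m\sum_{j>m}W'(e_j,e_1)-\epsilon'\log m .
$$

For $\mathbf K$, we have $W(e_j,e_1)=W(e_1,e_1)$ for $j>m$. Merging the $m$ identical rows loses at most $\log m$ of entropy, so $W(a^\circ,e_1)\ge W(e_1,e_1)-\epsilon\log m$. Together these give

$$
\epsilon'\log m\le\epsilon\log m+2\delta. \tag{11}
$$

By (11) and the assumption on $\delta$, the number $\gamma=\epsilon'M'$ satisfies $\gamma\le\epsilon M$.

**A lower bound on $\gamma$.** Let $a$ and $b$ be uniform on $[m]$. The diagonal plans give $W(a,b)\le-\epsilon M\log m$.

Glue the optimal plans of $\mathbf K'$ for $(a,b)$ into a Markov measure on paths, and let $\pi$ be the law of its endpoints. Conditioning on the endpoints $(j,k)$ gives feasible plans for $(e_j,e_k)$. The entropy of a $\pi$-mixture exceeds the average entropy of its components by at most $h(\pi)$. Applying this to each of the $M'$ plans, and then Jensen's inequality, we get

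$$
\begin{aligned}
W'(a,b)&\ge\sum_{j,k\in[m]}\pi_{jk}W'(e_j,e_k)-\gamma h(\pi)\ \ge\ -\delta-\gamma\log\sum_{j,k\in[m]}e^{-W(e_j,e_k)/\gamma}\\
&\ge-\delta-\eta-\gamma\log\big(m+m^2e^{-\Lambda/(\epsilon M)}\big)\ \ge\ -\delta-2\eta-\gamma\log m .
\end{aligned}
$$

Thus $\epsilon M\log m\le\gamma\log m+2\delta+2\eta$. With (11), this yields

$$
2(M'+1)\,\delta\ \ge\ \big(M-M'-\tfrac12\big)\epsilon\log m\ \ge\ \tfrac12(M-M')\,\epsilon\log m,
$$

which contradicts the assumption on $\delta$. ∎
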